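# AN OPTIMAL PIES-TYPE ALGORITHM FOR MONOTONE DEMAND WITH BOUNDED NON-INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many convex surplus maximizations are needed to compute a market equilibrium with convex supply costs and non-integrable demand. Suppose demand is $\mu$-strongly monotone and the skew part of its Jacobian has norm at most $\delta$, in a sense which allows kinks and jumps. We give an algorithm in which each program multiplies the distance to equilibrium by at most $\delta/(\mu+\sqrt{\mu^2+\delta^2})$. No Lipschitz constant enters. With at least $2N+2$ goods, no deterministic method which sees the supply model through $N$ convex programs has a better worst case. For $\mu=0$ and a region of radius $R$, the optimal worst-case gap lies between $\delta R^2/(2N+1)$ and $\delta R^2/(2N)$. For smooth demand, a parameter-free variant converges globally if the pointwise ratio of asymmetry to curvature, times the logarithm of the variation in curvature, is small. Only programs involving the supply model are counted.

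## 1. INTRODUCTION

This paper asks how many surplus maximizations it takes to find a market equilibrium when demand is monotone but not integrable. Section 2 gives an algorithm, its convergence theorem and a matching lower bound. Section 3 removes the dependence on coordinates and expresses the rate in terms of demand elasticities. All proofs are collected in section 4.

The PIES energy model [6] replaces demand by an integrable approximation, optimizes against the supply model, and repeats. Irwin [8] proved convergence of a version with diagonal approximations, assuming differentiability and a bound on the cross effects. He asked for a treatment of non-differentiable functions and for a connection with elasticities. He also proposed an approximation whose Jacobian is the symmetric part of the true one. Ahn and Hogan [1] analyzed PIES itself, and Dafermos [4] and Pang and Chan [13] treated general approximations. These results require the neglected part of the Jacobian to be small.

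For linear equations, Concus and Golub [3] and Widlund [17] obtained the rate found below, using one symmetric system per step. For nonlinear problems, the methods of [2], [9] and [10] start from a given splitting into a gradient and a Lipschitz remainder, and their bounds involve the Lipschitz constant of the remainder. The asymmetry of the Jacobian does not control that constant. If it did, a limit argument would make every bounded function in the plane the divergence of a Lipschitz field, which is false [11]. Our algorithm needs no splitting. The closest lower bounds, [12], [18] and [19], concern matrix-vector products, gradients or proximal steps. Ours allows arbitrary convex programs and complete knowledge of demand.

Let $Q\subset R^n$ be a compact convex set of quantities. Let $c$ be a closed proper convex supply cost, for instance the value function of a linear program. Assume that the relative interiors of $Q$ and $\operatorname{dom}c$ meet. Write $F=-P_D$, where $P_D$ is the demand price, which may be set-valued. A point $q^*\in Q\cap\operatorname{dom}c$ is an *equilibrium* if, for some $g^*\in F(q^*)$,

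$$c(z)-c(q^*)+\langle g^*,z-q^*\rangle\ge0\qquad\text{for all }z\in Q. \tag{1}$$

If $F$ is the gradient of a convex function $E$, and we set $E=+\infty$ off $Q$, then $q^*$ is found from the single program

$$\min_q\ c(q)+E(q). \tag{2}$$

By a *PIES-type method* we mean any deterministic procedure which knows $F$ and $Q$ and learns about $c$ as follows. At each step it submits a closed proper convex function $E$ with bounded level sets. It receives a solution $y$ of (2), the cost $c(y)$, and a price $p\in\partial c(y)$ with $-p\in\partial E(y)$. If there are several such answers, any one may be returned. After $N$ steps it announces an estimate. Computations involving only $F$ are free.

## 2. THE ALGORITHM AND THE OPTIMAL RATE

Assume that, for some $\mu\ge0$,

$$F(q)\text{ is nonempty and convex for }q\in Q,\text{ and the graph of }F\text{ over }Q\text{ is compact}; \tag{3}$$

$$\langle g-g',q-q'\rangle\ge\mu|q-q'|^2\quad\text{for }g\in F(q),\ g'\in F(q'). \tag{4}$$

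Define

$$I(x,y)=\int_0^1\langle F(x+s(y-x)),\,y-x\rangle\,ds .$$

By (4) the integrand is monotone in $s$, and it is single-valued except at countably many points. So $I$ is well defined and $I(y,x)=-I(x,y)$. Up to sign, $I$ is Hotelling's surplus integral [7] along a straight path. We measure non-integrability by a number $\delta\ge 0$ such that

$$|I(x,y)+I(y,z)+I(z,x)|\le\delta\,|y-x|\,|z-y|\qquad\text{for }x,y,z\in Q. \tag{5}$$

When $F$ is continuously differentiable, write its Jacobian as $J=S+A$, with $S$ symmetric and $A$ skew. By Green's theorem, the sum in (5) is the average of $\langle A(y-x),z-y\rangle$ over the triangle. Thus (5) holds with $\delta=\max_Q\|A\|$, where $\|\cdot\|$ is the spectral norm.

Suppose $\mu+\delta>0$, and put

$$\lambda=\sqrt{\mu^2+\delta^2},\qquad \nu=\lambda-\mu,\qquad\sigma=\lambda+\mu,\qquad\rho=\frac{\delta}{\mu+\sqrt{\mu^2+\delta^2}} .$$

Then $\sigma\nu=\delta^2$ and $\rho^2=\nu/\sigma$. Starting from any $q^0\in Q$, repeat the following steps.

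1. Let $H^t(q)=I(q^t,q)+\frac\nu2|q-q^t|^2$ on $Q$. Let $\hat E^t$ be its convex envelope, equal to $+\infty$ off $Q$.

2. Solve (2) with $E=\hat E^t$, obtaining a plan $y^t$ and a price $p^t$.

3. Write $y^t=\sum\alpha_iv_i$ with $v_i\in Q$, $\alpha_i>0$, $\sum\alpha_i=1$ and $\hat E^t(y^t)=\sum\alpha_iH^t(v_i)$. With $N_Q$ denoting the normal cone, let $r_i$ be the shortest vector in
$$F(v_i)+N_Q(v_i)+p^t+\nu(v_i-q^t).$$

4. Let $q^{t+1}$ be the point of $Q$ nearest to $y^t-\sigma^{-1}\sum\alpha_ir_i$.

We call this algorithm RAY-PIES. Only step 2 uses the supply model. For affine $F$ the Hessian of $I(q^t,\cdot)$ is $S$, so step 1 is a nonlinear form of Irwin's proposal with a proximal term added. Step 4 adapts the extragradient correction of Solodov and Svaiter [15] and Tseng [16].

When $\mu=0$ we measure accuracy by the usual Minty gap,

$$\operatorname{gap}(y)=\sup\{c(y)-c(z)+\langle g,y-z\rangle\mid z\in Q\cap\operatorname{dom}c,\ g\in F(z)\}.$$

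**Theorem 1.** Under (3), (4) and (5), an equilibrium $q^*$ exists and RAY-PIES is well defined.

(a) If $\mu>0$, then $q^*$ is unique and
$$|q^{t+1}-q^*|\le\rho\,|q^t-q^*|\qquad\text{for all }t.$$
The feasible plans $y^t$ satisfy $|y^t-q^*|\le\frac{\delta+\nu}{\lambda-\delta}|q^t-q^*|$.

(b) If $\mu=0$ and $Q$ lies within distance $R$ of $q^0$, then
$$\operatorname{gap}\Big(\frac{y^0+\dots+y^{N-1}}N\Big)\le\frac{\delta R^2}{2N}.$$

The proof is in 4.1. The next theorem shows that neither better approximations nor a longer memory can improve (a), and that they can improve (b) by at most the factor $2N/(2N+1)$.

**Theorem 2.** Let $\mu\ge0$, $\delta>0$ and $N\ge1$, and let $Q$ be the ball of radius $R$ about $q^0=0$. Let $F$ be a linear map satisfying (4) and (5). Suppose $F=\mu\,\mathrm{Id}+\delta T$ on a subspace $V$ of dimension $2N+2$, where $T:V\to V$ is skew and orthogonal. For every PIES-type method there is a finite, piecewise linear, convex cost $c$, and a run of $N$ steps, whose estimate $\hat q$ satisfies

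(a) $|\hat q-q^*|\ge\rho^N|q^0-q^*|=\rho^NR$, if $\mu>0$;

(b) $\operatorname{gap}(\hat q)\ge\delta R^2/(2N+1)$, if $\mu=0$.

The proof is in 4.2. Such an $F$ exists whenever $n\ge2N+2$. Hence, for $\mu,\delta>0$ and an unrestricted number of goods, the number of programs needed to guarantee that the distance to equilibrium shrinks by a factor $\epsilon\in(0,1)$ is exactly

$$\left\lceil\frac{\ln(1/\epsilon)}{\operatorname{arcsinh}(\mu/\delta)}\right\rceil .$$

The worst case already occurs with linear demand and linear programming supply. Nonlinearity, steepness and jumps in demand add nothing to it.

There is a simple picture behind Theorem 1. Move the end $q$ of the ray from $q^t$ by a small amount $h$. The ray sweeps out a thin triangle of area at most $\frac12|q-q^t||h|$. By (5), the slope of $I(q^t,\cdot)$ therefore differs from $F(q)$ by at most $\delta|q-q^t|$, however steep $F$ may be. The function $H^t$ need not be convex. However, all the points $v_i$ are optimal at the same price $p^t$, so their estimates can be averaged without loss.

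**Example 1.** Let $Q$ be a rectangle in the nonnegative quadrant, and let

$$F(q)=(2q_1,\ 2q_2+2q_1\phi(q_2)),$$

where $\phi$ is smooth and nondecreasing with values in $[0,1]$. Then $S\ge \mathrm{Id}$ and $\|A\|\le1$. So $\rho=\sqrt2-1$ is valid for every supply model, no matter how closely $\phi$ resembles a step function.

## 3. COORDINATE CHANGES AND THE ANGLE OF A DEMAND FUNCTION

In this section $F$ is continuously differentiable near $Q$, and $S$ is positive definite on $Q$. Write $S[u]=\langle Su,u\rangle$. If quantities are multiplied by an invertible matrix $\Theta$ and prices by $\Theta^{-T}$, then (1) and $I$ are unchanged, while $J$ becomes $\Theta^{-T}J\Theta^{-1}$. Define the *angle* $\theta(q)\in[0,\pi/2)$ by

$$\tan\theta(q)=\max_{u,v\ne0}\frac{|\langle A(q)u,v\rangle|}{\sqrt{S(q)[u]\,S(q)[v]}} .$$

The angle is the same in all linear coordinates. Like the ratios used in [8], it compares derivatives at a single point.

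For linear $F$, the choice $\Theta=S^{1/2}$ gives $\mu=1$, $\delta=\tan\theta$ and $\rho=\tan(\theta/2)$. If $\theta>0$, then in these coordinates $A$ acts on some plane as $\tan\theta$ times a quarter turn. Theorem 2 then shows that this rate is optimal for a market of $N+1$ regions, each with demand $F$. For nonlinear $F$ the corresponding rate is reached asymptotically.

**Theorem 3.** RAY-PIES can be restarted in new coordinates, chosen without knowledge of $q^*$, so that from every starting point

$$\limsup_{t\to\infty}|q^t-q^*|^{1/t}\le\tan\frac{\theta(q^*)}2 .$$

The restarting rule and the proof are in 4.3.

**Example 2.** Let $\eta$ be the matrix of demand elasticities at equilibrium, and let $s_i>0$ be the expenditure on good $i$. The matrix $W=(-s_i\eta_{ij})$ is congruent to $J^{-1}$, hence to $J^T$, and so it has the same angle as $J$. For two goods,

$$\tan\theta=\frac{|s_1\eta_{12}-s_2\eta_{21}|}{\sqrt{4s_1s_2\eta_{11}\eta_{22}-(s_1\eta_{12}+s_2\eta_{21})^2}} .$$

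With equal expenditures, own elasticities $-0.5$ and cross elasticities $0.3$ and $0.1$, we get $\tan(\theta/2)\approx0.108$. Each program eventually gains nearly one digit on average.

One can also dispense with coordinates and parameters altogether. Consider the iteration

$$q^{t+1}\in\operatorname{argmin}\,\{c+\text{convex envelope of }I(q^t,\cdot)\text{ on }Q\}. \tag{6}$$

**Theorem 4.** Suppose $\tan\theta(q)\le\tau$ on $Q$. Suppose also that, in some linear coordinates, $\mathrm{Id}\le S(q)\le\kappa\,\mathrm{Id}$ on $Q$. If

$$K=24\,\tau\ln(1+2\kappa)<1,$$

then (6) converges from every $q^0\in Q$. In those coordinates,
$$|q^t-q^*|^2\le\kappa K^t|q^0-q^*|^2 .$$

The proof is in 4.4. Under these hypotheses $\delta/\mu$ may be as large as $\tau\kappa$. A condition which compares the largest asymmetry with the smallest curvature thus pays a factor $\kappa$, where Theorem 4 pays a logarithm.

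## 4. PROOFS

### 4.1 Theorem 1

For existence, apply Kakutani's theorem on $Q\times\operatorname{conv}F(Q)$ to the map
$$(q,g)\mapsto\operatorname{argmin}_Q\{c+\langle g,\cdot\rangle\}\times F(q).$$

Now fix $t$. Write $w=q^t$ and $w^+=q^{t+1}$, and drop the other superscripts. By (5),

$$|I(w,z)-I(w,v)-I(v,z)|\le\delta|v-w||z-v| . \tag{7}$$

Since $F$ is bounded, $H$ is continuous on $Q$. Its envelope $\hat E$ is therefore closed with domain $Q$, and the representation in step 3 exists [14, section 17]. The program in step 2 has a solution by compactness. A price exists by the sum rule for subdifferentials [14, Theorem 23.8].

For all $z\in Q$,

$$H(z)+\langle p,z\rangle\ge\hat E(z)+\langle p,z\rangle\ge\hat E(y)+\langle p,y\rangle=\sum\alpha_i\big(H(v_i)+\langle p,v_i\rangle\big).$$

So every $v_i$ minimizes $H+\langle p,\cdot\rangle$ on $Q$. We claim that

$$|r_i|\le\delta|v_i-w| . \tag{8}$$

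Let $v=v_i$, $z\in Q$ and $h=z-v$. For $0<s\le1$, minimality and (7) give

$$0\le I(v,v+sh)+s\delta|v-w||h|+s\langle p+\nu(v-w),h\rangle+\tfrac\nu2s^2|h|^2 .$$

By (3), $\limsup_{s\to0}I(v,v+sh)/s\le\max_{g\in F(v)}\langle g,h\rangle$. Let $B$ be the closed unit ball, and put

$$C=F(v)+p+\nu(v-w)+\delta|v-w|B .$$

We have shown that $\max_{\xi\in C}\langle\xi,z-v\rangle\ge0$ for every $z\in Q$. Both $C$ and $Q$ are compact and convex. By the minimax theorem, a single $\xi\in C$ serves for all $z$. Then $-\xi\in N_Q(v)$, which proves (8).

Let $z\in Q$ and $g\in F(z)$. From (4) and the definition of $r_i$,

$$\langle g+p,z-v_i\rangle\ge\langle r_i-\nu(v_i-w),z-v_i\rangle+\mu|z-v_i|^2 . \tag{9}$$

Since $\sigma-\nu=2\mu$ and $\sigma\nu=\delta^2$, the right side equals

$$\frac\sigma2\Big|z-v_i+\frac{r_i}\sigma\Big|^2-\frac\nu2|z-w|^2+\frac{\delta^2|v_i-w|^2-|r_i|^2}{2\sigma}.$$

The last term is nonnegative by (8). Average with the weights $\alpha_i$. The squared norm is convex, and projection on $Q$ does not increase the distance to $z$. Therefore

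$$\langle g+p,z-y\rangle\ge\frac\sigma2|z-w^+|^2-\frac\nu2|z-w|^2 .$$

Since $p\in\partial c(y)$, it follows that

$$c(y)-c(z)+\langle g,y-z\rangle\le\langle g+p,y-z\rangle\le\frac\nu2|z-w|^2-\frac\sigma2|z-w^+|^2 . \tag{10}$$

For (a), take $z=q^*$ and $g=g^*$. The left side of (10) is nonnegative by (1), so $|w^+-q^*|\le\rho|w-q^*|$. This holds for every equilibrium and $\rho<1$, which gives uniqueness.

To bound the plans, use $v_i-w=(z-w)-(z-v_i)$ and (8). They show that the right side of (9) is at least

$$(\lambda-\delta)|z-v_i|^2-(\delta+\nu)|z-w||z-v_i| .$$

At $z=q^*$, the average of the left sides of (9) is at most $0$, by (1) and (10). By the Cauchy–Schwarz inequality,

$$|y-q^*|\le\Big(\sum\alpha_i|v_i-q^*|^2\Big)^{1/2}\le\frac{\delta+\nu}{\lambda-\delta}|w-q^*| .$$

For (b), we have $\nu=\sigma=\delta$. Sum (10) over $t=0,\dots,N-1$, divide by $N$, and use the convexity of $c$. ∎

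### 4.2 Theorem 2

The cost is a chain whose links are revealed one at a time, as in the resisting-oracle arguments of [12] and [18]. The main task is to show that an arbitrary convex program reveals only one link.

Let $u_1,Tu_1,\dots,u_{N+1},Tu_{N+1}$ be an orthonormal basis of $V$, to be chosen during the run. Put
$$X_t(q)=\langle u_t,q\rangle,\qquad Y_t(q)=\langle Tu_t,q\rangle .$$
Let $a$, $k$ and $M$ be positive constants, fixed in advance, and put $Y_0\equiv a$. Define

$$c=M\sum_{t=1}^N|X_t-Y_{t-1}|+M|X_{N+1}-kY_N|+M|Y_{N+1}| . \tag{11}$$

*Answering the programs.* Suppose $u_1,\dots,u_{t-1}$ have been chosen and the method submits $E$ at step $t\le N$. Let $W$ be the orthogonal complement in $V$ of the vectors $u_j,Tu_j$ with $j<t$. It is invariant under $T$. Let $P$ be the orthogonal projection on $W$, and let $\ell=Y_{t-1}$. Let $\varphi$ be $E$ plus the first $t-1$ terms of (11). All of these are already determined.

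For $0<\epsilon\le1$, minimize

$$\varphi(q)+M\sqrt{\epsilon^2+|Pq-\ell(q)u|^2}$$

jointly over $q\in R^n$ and unit vectors $u\in W$. Since $\varphi$ is closed with bounded level sets, minimizers exist and are bounded uniformly in $\epsilon$.

We may take $Pq$ to be a multiple of $u$. Indeed, optimality in $u$ forces this when $\ell(q)\ne0$, and $u$ is free when $\ell(q)=0$. Optimality in $q$ then reads

$$-s(u-\nabla\ell)\in\partial\varphi(q),\qquad s=\frac{Md}{\sqrt{\epsilon^2+d^2}},\qquad d=\langle u,q\rangle-\ell(q).$$

Let $\epsilon\to0$ along a sequence for which $(q,u,s)$ converges, and take the limit of $u$ as $u_t$. The graph of $\partial\varphi$ is closed, so the inclusion holds in the limit. Moreover, the limit of $s$ is a subgradient of $M|\cdot|$ at the limit of $d$. Hence, at the limit point $q$, the sum of the first $t$ terms of (11) has a subgradient $p$ with $-p\in\partial E(q)$.

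Since $Pq$ is a multiple of $u_t$, we have $Y_t(q)=0$ and $X_j(q)=Y_j(q)=0$ for $j>t$, whatever the later choices. So the remaining terms of (11) vanish at $q$. Being nonnegative, they have subgradient $0$ there. Thus $q$, $p$ and $c(q)$ form a valid answer for every completion of the basis.

After $N$ steps the estimate $\hat q$ is determined, while $u_{N+1}$ can still be replaced by $-u_{N+1}$.

Put $\xi_t=a(-\rho)^{t-1}$, noting that $\rho=1$ when $\mu=0$. Define

$$z=\sum_{t=1}^N(\xi_tu_t+\xi_{t+1}Tu_t)+k\xi_{N+1}u_{N+1}.$$

Then $c(z)=0$.

*Part (a).* Take $k=\sqrt{\lambda/\mu}$ and $a=R/k$. Since $k^2=(1+\rho^2)/(1-\rho^2)$,

$$|z|^2=a^2k^2(1-\rho^{2N})+a^2k^2\rho^{2N}=R^2 .$$

The direction space of the affine set $\{c=0\}$ is spanned by $V^\perp$, the vectors $Tu_t+u_{t+1}$ with $t<N$, and $Tu_N+ku_{N+1}$. The vector $Fz$ lies in $V$, and

$$\langle Fz,Tu_t+u_{t+1}\rangle=\delta\xi_t+2\mu\xi_{t+1}-\delta\xi_{t+2}=\xi_t(\delta-2\mu\rho-\delta\rho^2)=0,$$

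$$\langle Fz,Tu_N+ku_{N+1}\rangle=\delta\xi_N+(\mu+\mu k^2)\xi_{N+1}=\xi_N(\delta-\sigma\rho)=0 .$$

So $-Fz$ is a linear combination of the gradients of the affine functions inside the absolute values in (11). The coefficients depend only on $\mu,\delta,R$ and $N$. Take $M$ larger than all their absolute values. Then $-Fz\in\partial c(z)$, so $z=q^*$.

The two signs of $u_{N+1}$ give equilibria at distance $2k|\xi_{N+1}|=2\rho^NR$ from each other. One of them is at distance at least $\rho^NR$ from $\hat q$.

*Part (b).* Take $k=1$, $a=R/\sqrt{2N+1}$ and $M=\delta a$. Again $|z|=R$. Evaluating all coordinates at $\hat q$ and using $\xi_{t+2}=\xi_t$, we find

$$\langle Tz,\hat q\rangle=aX_1+\sum_{t=1}^N\xi_t(Y_t-X_{t+1})+\big[\xi_NX_{N+1}+\xi_{N+1}Y_{N+1}\big].$$

Choose the sign of $u_{N+1}$ so that the bracket is nonnegative. Since $|\xi_t|=a$ and $\langle Fz,z\rangle=0$,

$$\operatorname{gap}(\hat q)\ge c(\hat q)+\delta\langle Tz,\hat q\rangle\ge\delta a\,(|X_1-a|+X_1)\ge\delta a^2=\frac{\delta R^2}{2N+1}. \qquad ∎$$

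### 4.3 Theorem 3

We may suppose $Q$ is not a single point. Let $C$ bound the condition number of $S(q)^{1/2}$ on $Q$. Stage $j$ begins with a point $w_j\in Q$ and a number $R_j>0$ such that $|w_j-q^*|\le R_j$. Initially $w_1=q^0$ and $R_1=\operatorname{diam}Q$. Let

$$Q_j=\{q\in Q\mid |q-w_j|\le2R_j\}.$$

Then $q^*$ is also the equilibrium on $Q_j$. The relative interiors of $Q_j$ and $\operatorname{dom}c$ meet: move slightly from $q^*$ toward a common relative interior point of $Q$ and $\operatorname{dom}c$.

Use the coordinates $\Theta=S(w_j)^{1/2}$. In them, let $\mu_j$ be the least eigenvalue of $S$ on $Q_j$, let $\delta_j=\max_{Q_j}\|A\|$, and let $\rho_j$ be the resulting rate. Run $j$ steps of RAY-PIES on $Q_j$ from $w_j$ to obtain $w_{j+1}$. If $\rho_j=0$, we have reached $q^*$ and stay there. Otherwise Theorem 1 allows us to take $R_{j+1}=C\rho_j^{\,j}R_j$.

By compactness $\sup_j\rho_j<1$, so $R_j\to0$. Continuity of $J$ then gives $\rho_j\to\tan(\theta(q^*)/2)$. The first $t$ steps meet $O(\sqrt t)$ stages. Hence $|q^t-q^*|$ is at most $R_1C^{O(\sqrt t)}$ times the product of the $t$ rates used. Taking $t$-th roots proves the theorem. ∎

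### 4.4 Theorem 4

Put $L=\ln(1+2\kappa)$ and $\gamma=8\tau L$, so that $\gamma=K/3<1/3$. For $x,v\in Q$ define

$$b_x(v)=I(x,v)-\langle F(x),v-x\rangle=\int_0^1(1-s)\,S(x+s(v-x))[v-x]\,ds .$$

This lies between $\frac12|v-x|^2$ and $\frac\kappa2|v-x|^2$. Let $\Gamma$ be the least constant such that

$$|I(x,v)+I(v,w)+I(w,x)|\le\Gamma\,(b_x(v)+b_x(w))\qquad\text{for }x,v,w\in Q .$$

Since $\|A\|\le\tau\kappa$, we have $\Gamma\le\tau\kappa$. We shall show that $\Gamma\le\gamma$.

Fix $x$. By translating and subtracting a constant from $F$, arrange that $x=0$ and $F(0)=0$. Write $b=b_0$. Then

$$|I(v,w)-b(w)+b(v)|\le\Gamma\,(b(v)+b(w)). \tag{12}$$

If $m=\sum\alpha_iv_i$ is a convex combination, then $\sum\alpha_iI(m,v_i)=\sum\alpha_ib_m(v_i)$. So (12) gives

$$\sum\alpha_ib_m(v_i)+(1-\Gamma)\,b(m)\le(1+\Gamma)\sum\alpha_ib(v_i). \tag{13}$$

*First we show that $\Gamma\le1/3$ implies $\Gamma\le\gamma$.* Fix $v,w\in Q$. For $0\le a\le1$ put

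$$m_a=(1-a)v+aw,\quad \bar a=\min(a,1-a),\quad d=w-v,\quad\beta=b(v)+b(w),\quad\epsilon=\frac1{2\kappa}.$$

Along the ray to $m_a$, (13) gives

$$\int_0^1(1-s+\epsilon)\,S(sm_a)[m_a]\,ds\le b(m_a)+\tfrac12|m_a|^2\le2b(m_a)\le4\big((1-a)b(v)+a\,b(w)\big). \tag{14}$$

Next let $m$ be the midpoint of $sv$ and $sw$, where $0\le s\le 1$. Then
$$b_m(sv)+b_m(sw)=s^2\int_0^1\bar a\,S(sm_a)[d]\,da .$$
Since $b$ increases along rays, (13) bounds this by $\frac43\beta$. Also $\epsilon S[d]\le\frac12|d|^2\le2\beta$. Therefore

$$s^2\int_0^1(\bar a+\epsilon)\,S(sm_a)[d]\,da\le\tfrac{10}3\beta . \tag{15}$$

By Green's theorem and the angle bound, the circulation around the triangle $0,v,w$ has absolute value at most

$$2\tau\int_0^1\!\!\int_0^1s\sqrt{S(sm_a)[m_a]\ S(sm_a)[d]}\ ds\,da .$$

Apply the Cauchy–Schwarz inequality with the weight $\omega=(1-s+\epsilon)/(\bar a+\epsilon)$. By (14) and (15),

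$$\iint\omega\,S[m_a]\le2\beta\int_0^1\frac{da}{\bar a+\epsilon}\le4\beta L,\qquad
\iint\frac{s^2S[d]}{\omega}\le\frac{10}3\beta\int_0^1\frac{ds}{1-s+\epsilon}=\frac{10}3\beta L .$$

The circulation is thus at most $2\sqrt{40/3}\,\tau L\beta\le\gamma\beta$ in absolute value. As $x,v,w$ were arbitrary, $\Gamma\le\gamma$.

*Next we remove the assumption $\Gamma\le1/3$.* For $0\le h\le1$, the field $F_h(q)=(1-h)q+hF(q)$ satisfies the hypotheses with the same $\tau$ and $\kappa$. Its constant $\Gamma(h)$ is a supremum, over triangles, of ratios

$$\frac{h\chi}{(1-h)\beta_0+h\beta_1},\qquad\text{where }0<\beta_0\le\beta_1\le\kappa\beta_0\text{ and }0\le\chi\le\tau\kappa\beta_0 .$$

These ratios are uniformly Lipschitz in $h$, so $\Gamma(h)$ is continuous. It starts at $\Gamma(0)=0$ and takes no value in $(\gamma,1/3]$. Hence $\Gamma=\Gamma(1)\le\gamma$.

*Finally we estimate one step of (6).* Take $x=q^*$ as the origin. Subtract the constant $F(q^*)$ from $F$, and add the corresponding linear function to $c$. This leaves (6) unchanged, and by (1) the origin now minimizes $c$ on $Q$.

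Let $w=q^t$. Write $q^{t+1}=\sum\alpha_iv_i$, where the envelope has the value $\sum\alpha_iI(w,v_i)$ at $q^{t+1}$. Comparing the objective with its value at the origin gives

$$\sum\alpha_iI(w,v_i)\le I(w,0)=-b(w).$$

By (12), $(1-\gamma)\sum\alpha_ib(v_i)\le\gamma\,b(w)$. By (13),

$$b(q^{t+1})\le2\sum\alpha_ib(v_i)\le3\gamma\,b(q^t)=K\,b(q^t).$$

The two-sided bound on $b$ completes the proof. ∎

## 5. MISCELLANEOUS

We have counted only runs of the supply model. Forming a convex envelope can itself be expensive. However, the proof of Theorem 1 uses only $p\in\partial c(y)$, the relation $y=\sum\alpha_iv_i$ and the inequalities (8), all of which can be checked after the fact. For continuously differentiable $F$,

$$\nabla_yI(w,y)=F(y)-2\int_0^1sA(w+s(y-w))(y-w)\,ds .$$

So any stationary point of $c+H^t$ on $Q$, with its associated price, satisfies (8) with a single $v_i$. A local solver applied to $c+H^t$ therefore achieves the same rate without any envelope. For $\mu>0$, the rate remains valid if $\delta$ is replaced by an upper bound and $\mu$ by a positive lower bound, with $\rho$ computed from those bounds.

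Several questions remain open here. Theorem 2 does not cover randomized methods, or runs longer than about half the number of goods. The constant 24 in Theorem 4 has not been optimized, and we do not know whether the factor $\ln(1+2\kappa)$ is necessary. More generally, we do not know whether some PIES-type method has a global rate which depends on the largest angle alone.
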